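# A Short Proof of the Convergence Bound for Unified Visual Codebook Generation and Classifier Training

Claude

*Autonomous unpublished manuscript*

## Abstract

*Boosting with "**visual bits**" learns an image representation and a classifier from a single objective. The main theorem of Yang, Jin, Sukthankar and Jurie bounds this objective after T iterations by a product of per-iteration factors. However, the constant η in these factors is incorrect as printed: the bound fails on a training set of five images. This paper proves the product bound with the correct constant. The argument completes one square and then evaluates the resulting identity at two step sizes. It applies to arbitrary visual bits, and the bound is attained whenever each image has one feature. The same identity also gives the decoupling theorem of Yang et al., exactly as they state it.*

## 1. Introduction

A standard way to analyze a boosting algorithm is to show that each iteration multiplies the training loss by a factor below one. For the exponential loss this is easy, because an update simply rescales each term of a sum [2]. In object category recognition, however, labels belong to whole images while the weak classifiers act on individual features. Several methods address this setting. Zhou *et al*. [4] boost an exponential loss defined on bags of features. Yang *et al*. [3] use the reciprocal of an average of softmax probabilities, and their main result [3, Theorem 3] is a product bound for this loss. There are two difficulties with the existing analysis:

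- It is indirect. It consists of two convexity lemmas, a decoupling theorem, a derivation of the step size and a proof of the product bound, each with its own appendix.
- The product bound is false as printed (Section 3), so that literal statement has no proof. The error is confined to the definition of one constant, $\eta_t$, and may be a misprint.

We address both difficulties with one identity, which expresses the updated objective as a three-term exponential loss minus a sum of squares. The product bound follows by substituting the step size. We prove it for the same algorithm and in the same form, with no restriction on the images, labels or bits. Our constant is sharp. The result therefore implies the weaker statement obtained by repairing only the denominator of the printed $\eta_t$.

Our argument is closest to Schapire and Singer [2], from whom we borrow the weights on pairs of labels (AdaBoost.MR) and the three-way split of these weights (weak hypotheses that abstain). The square that we complete is the classical one behind Thomson's principle for parallel resistors [1]. The feature weights and the step size are those of Yang *et al*., and discarding the squares from our identity gives a summed form of their Lemma 1. None of these results is assumed below. We know of no proof of the product bound other than the one announced in [3]. Its supplemental appendices were not available to us, so our comparison rests on the main text.

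## 2. A Single Identity for the Convergence Analysis

We begin with the definitions from [3], and then derive both of its bounds from one lemma.

### 2.1. The Framework

Each training image $X_i$, $i=1,\ldots,N$, has features $\mathbf{x}_{i,1},\ldots,\mathbf{x}_{i,n_i}$ and a label set $\mathbf{y}_i\subseteq\{1,\ldots,m\}$.

**Objective function** A real-valued relevance function $f(\mathbf{x},y)$ determines

$$
p_{i,j}(y)=\frac{\exp f(\mathbf{x}_{i,j},y)}{\sum_{y'=1}^m\exp f(\mathbf{x}_{i,j},y')},\qquad
q_{i,j}(y)=\frac{p_{i,j}(y)}{\sum_{j'=1}^{n_i}p_{i,j'}(y)}.
$$

The probability $p_{i,j}(y)$ is written $e(\mathbf{x}_{i,j},y)$ in [3]. The loss and the objective are

$$
l(X_i,y)=\frac{n_i}{\sum_{j=1}^{n_i}p_{i,j}(y)},\qquad
\mathcal{L}=\sum_{i=1}^N\sum_{y\in\mathbf{y}_i}l(X_i,y).
$$

**Visual bits** Training starts from $f=0$. Each iteration selects bits $g(\mathbf{x},y)\in\{0,1\}$ and a step $\alpha$, and replaces $f$ by $f'=f+\alpha g$. We write $p'$, $q'$, $l'$ and $\mathcal{L}'$ for the quantities determined by $f'$. With $\delta$ the Kronecker delta and $z\in\{0,1\}$, let

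$$
A_{i,j}(z)=\sum_{y'=1}^m p_{i,j}(y')\,\delta(g(\mathbf{x}_{i,j},y'),z),\qquad
B_{i,j}(z)=\sum_{y\in\mathbf{y}_i}l(X_i,y)\,q_{i,j}(y)\,\delta(g(\mathbf{x}_{i,j},y),z).
$$

The analysis uses only three totals:

$$
P=\sum_{i,j}A_{i,j}(0)B_{i,j}(1),\qquad
Q=\sum_{i,j}A_{i,j}(1)B_{i,j}(0),\qquad
R=\sum_{i,j}\sum_{z=0}^1A_{i,j}(z)B_{i,j}(z).
$$

They measure how often the bits rank an assigned category above, below, or level with a comparison category.

**Step size** The algorithm takes the step [3, Eqn. (13)]

$$
\alpha=\frac12\log\frac PQ, \tag{1}
$$

and stops without updating if $\alpha\le0$. Whenever we use Eqn. (1) we take $P,Q>0$, as is needed for $\alpha$ to be defined.

### 2.2. Bounding the Objective

The effect of one iteration is described exactly by the next lemma.

**Lemma 1** *For any relevance function $f$, any bits $g$ and any real $\alpha$,*

$$
\mathcal{L}'+D=e^{-\alpha}P+e^{\alpha}Q+R, \tag{2}
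$$

*where*

$$
D=\sum_{i=1}^N\sum_{y\in\mathbf{y}_i}\sum_{j=1}^{n_i}\frac{n_i\,\big(q_{i,j}(y)-q'_{i,j}(y)\big)^2}{p'_{i,j}(y)}\ \ge\ 0.
$$

The lemma is obtained by expanding the squares in $D$; see Appendix A. At $\alpha=0$ we have $f'=f$ and $D=0$, so

$$
\mathcal{L}=P+Q+R. \tag{3}
$$

The lemma also explains Eqn. (1), which is the minimizer of the right side of Eqn. (2).

A first consequence is the decoupling theorem [3, Theorem 1], which the algorithm uses to select its bits. It is not needed for the product bound.

**Theorem 1** *For any bits $g$ and any $\alpha\ge0$,*

$$
\mathcal{L}'\le\frac{e^{-3\alpha}+e^{3\alpha}+1}{3}\,\mathcal{L}-\frac{1-e^{-3\alpha}}{3}\sum_{y=1}^m\sum_{i,j}g(\mathbf{x}_{i,j},y)\,T^y_{i,j},
$$

*where*

$$
T^y_{i,j}=\sum_{y'\in\mathbf{y}_i}l(X_i,y')\,q_{i,j}(y')\,[\delta(y,y')-p_{i,j}(y)].
$$

The last sum in the bound equals $P-Q$, and the theorem is a relaxation of Eqn. (2). Appendix B has the details.

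We now turn to the main result. A subscript $t$ marks the quantities computed in iteration $t$, and $\mathcal{L}_t$ is the objective after that iteration. The constant printed in [3, Theorem 3] is $\eta_t=S_t/P_t$, where

$$
S=\sum_{i,j}\sum_{z=0}^1B_{i,j}(z)\sum_{y'=1}^m\delta(g(\mathbf{x}_{i,j},y'),z).
$$

**Theorem 2** *Perform $T$ iterations with arbitrary bits and the steps in Eqn. (1). Then*

$$
\mathcal{L}_T\le\mathcal{L}_0\prod_{t=1}^T\left(1-\frac{(\exp(\alpha_t)-1)^2}{\exp(2\alpha_t)+\eta_t}\right) \tag{4}
$$

*for any constants satisfying*

$$
\eta_t\ \ge\ \eta_t^*:=1+\frac{R_t}{Q_t}.
$$

*In particular, Eqn. (4) always holds with $\eta_t=S_t/Q_t$. If every image has one feature and $\eta_t=\eta_t^*$, it holds with equality.*

The theorem follows by subtracting Eqn. (2) from Eqn. (3) and substituting $P=e^{2\alpha}Q$; see Appendix C.

**Remark I** The choice $S_t/Q_t$ differs from the printed constant only in having $A_{i,j}(1)B_{i,j}(0)$ in the denominator in place of $A_{i,j}(0)B_{i,j}(1)$. This exchange is enough to repair the printed statement. The choice $\eta_t^*$ gives a stronger bound, and the equality case shows that it cannot be lowered in general.

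**Remark II** Theorem 2 gives the printed statement itself for every run in which $e^{2\alpha_t}\le S_t/(Q_t+R_t)$ for all $t$, since this condition is equivalent to $S_t/P_t\ge\eta_t^*$. The next section shows that the printed statement does need some condition.

## 3. Evaluation

We compare the three constants on a run of the algorithm that can be computed by hand.

### 3.1. Training Set and Visual Bits

Take $m=2$ and give every image the single feature $\mathbf{x}=0$. Let $N_1$ images have label set $\{1\}$ and $N_2$ images have label set $\{2\}$, where $N_1>N_2\ge1$. In the first iteration $p=1/2$, $q=1$ and $l=2$. Hence $T^y_{i,1}$ is $+1$ if $y$ is the label of $X_i$, and $-1$ otherwise.

For each category $y$, the algorithm [3, Figure 2] samples $K$ features with weights $|T^y_{i,j}|$ and fits an SVM to the signs of $T^y_{i,j}$. It sets $g(\mathbf{x},y)=1$ exactly when $\mathbf{x}^\top\mathbf{w}_y>b_y$. If the sample has $K_1$ features from the first class and $K_2$ from the second, the SVM for category 1 minimizes

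$$
\frac\lambda2|\mathbf{w}_1|_2^2+K_1\max(0,1+b_1)+K_2\max(0,1-b_1).
$$

For $K_1>K_2$ this is strictly increasing in $b_1$ on $[-1,\infty)$. Every minimizer therefore has $b_1\le-1$, so $g(0,1)=1$. Symmetrically, the SVM for category 2 gives $b_2\ge1$ and $g(0,2)=0$.

These bits are always obtained if the whole training set is used. Under independent sampling they are obtained with positive probability for every $K$, and with probability tending to one as $K$ grows. They give

$$
P=N_1,\qquad Q=N_2,\qquad R=N,\qquad S=\mathcal{L}_0=2N.
$$

### 3.2. Results

Let $N_1=4$ and $N_2=1$. Then $e^{\alpha}=2$, and the updated probabilities of the two categories are $2/3$ and $1/3$. Directly from the definition,

$$
\mathcal{L}_1=4\cdot\frac32+3=9.
$$

The printed constant is $S/P=5/2$, for which Eqn. (4) would assert

$$
\mathcal{L}_1\le10\left(1-\frac{1}{4+5/2}\right)=\frac{110}{13}<9.
$$

This disproves the printed statement. Table 1 gives further cases.

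Table 1. The objective after one iteration, and the right side of Eqn. (4) for each constant.

| $(N_1,N_2)$ | $\mathcal{L}_1$ | Printed, $S/P$ | Repaired, $S/Q$ | Sharp, $\eta^*$ |
|---|---|---|---|---|
| (2, 1) | 5.828 | 5.794 | 5.871 | 5.828 |
| (4, 1) | 9.000 | 8.462 | 9.286 | 9.000 |
| (9, 1) | 16.000 | 12.871 | 17.241 | 16.000 |

The failure does not depend on the features being identical. Consider any two-category training set with one feature and one label per image. If the first bits are complementary, correct on $N_1$ images and wrong on $N_2$, then $P$, $Q$, $R$ and $S$ take the values above. By the equality case of Theorem 2, the printed bound fails exactly when $S/P<\eta^*$, that is, when $N_1>\sqrt2\,N_2$.

## 4. Conclusion

This paper reduces the analysis of boosting with visual bits to one identity. Completing a square turns the objective into a three-term exponential loss, from which the step size, the decoupling theorem and the product bound all follow. Since the calculation is exact, it also identifies the constant $1+R_t/Q_t$ that should replace the printed $\eta_t$.

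## Appendix A. Proof of Lemma 1

Fix $i$ and $y\in\mathbf{y}_i$, and omit them from the notation. Put $s=\sum_jp'_j$, so that $q'_j=p'_j/s$. Since $\sum_jq_j=1$,

$$
\sum_j\frac{(q_j-q'_j)^2}{p'_j}=\sum_j\frac{q_j^2}{p'_j}-\frac2s+\frac1s=\sum_j\frac{q_j^2}{p'_j}-\frac1s.
$$

Multiply by $n_i$ and sum over $i$ and $y\in\mathbf{y}_i$. Using $n_i/s=l'$ and $n_iq_j=l\,p_j$, we obtain

$$
\mathcal{L}'+D=\sum_{i,j}\sum_{y\in\mathbf{y}_i}l(X_i,y)\,q_{i,j}(y)\,\frac{p_{i,j}(y)}{p'_{i,j}(y)}.
$$

By the definition of $p'$,

$$
\frac{p_{i,j}(y)}{p'_{i,j}(y)}=\sum_{y'=1}^m p_{i,j}(y')\,e^{\alpha[g(\mathbf{x}_{i,j},y')-g(\mathbf{x}_{i,j},y)]}.
$$

Grouping the terms by $z=g(\mathbf{x}_{i,j},y)$ and $z'=g(\mathbf{x}_{i,j},y')$ gives

$$
\mathcal{L}'+D=\sum_{i,j}\sum_{z,z'\in\{0,1\}}B_{i,j}(z)A_{i,j}(z')\,e^{\alpha(z'-z)}=e^{-\alpha}P+e^{\alpha}Q+R.\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 1

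Since $A_{i,j}(0)+A_{i,j}(1)=1$,

$$
\sum_{y=1}^m\sum_{i,j}g(\mathbf{x}_{i,j},y)T^y_{i,j}
=\sum_{i,j}\Big(B_{i,j}(1)-A_{i,j}(1)\big[B_{i,j}(0)+B_{i,j}(1)\big]\Big)=P-Q.
$$

For $u>0$ we have $u-1\le(u^3-1)/3$, because $u^3-3u+2=(u-1)^2(u+2)$. Eqns. (2) and (3), followed by this inequality at $u=e^{\pm\alpha}$, give

$$
\begin{aligned}
\mathcal{L}'&\le\mathcal{L}+(e^{-\alpha}-1)P+(e^{\alpha}-1)Q\\
&\le\mathcal{L}+\frac{e^{3\alpha}+e^{-3\alpha}-2}{3}\,Q-\frac{1-e^{-3\alpha}}{3}\,(P-Q).
\end{aligned}
$$

The middle term has a nonnegative coefficient, and $Q\le\mathcal{L}$ by Eqn. (3). Replacing $Q$ by $\mathcal{L}$ in that term proves the theorem. $\blacksquare$

## Appendix C. Proof of Theorem 2

Consider one iteration. By Eqn. (1), $P=e^{2\alpha}Q$, so Eqns. (3) and (2) become

$$
\mathcal{L}=Q\,(e^{2\alpha}+\eta^*),\qquad \mathcal{L}'+D=Q\,(2e^{\alpha}-1+\eta^*).
$$

For any $\eta\ge\eta^*$ it follows that

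$$
0<\frac{\mathcal{L}'}{\mathcal{L}}\le\frac{\mathcal{L}'+D}{\mathcal{L}}=1-\frac{(e^\alpha-1)^2}{e^{2\alpha}+\eta^*}\le1-\frac{(e^\alpha-1)^2}{e^{2\alpha}+\eta}.
$$

Multiplying over $t=1,\ldots,T$ proves Eqn. (4).

If $B_{i,j}(z)>0$, then some category has bit $z$ at $\mathbf{x}_{i,j}$, so the innermost sum in $S$ is at least one. Therefore $S\ge\sum_{i,j}\sum_zB_{i,j}(z)=\mathcal{L}\ge Q+R$, which gives $S/Q\ge\eta^*$.

If every $n_i=1$, then $q=q'=1$ and $D=0$. With $\eta=\eta^*$, every iteration then attains its factor exactly. $\blacksquare$
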